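\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\br}{{\bf r}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bg}{{\bm\gamma}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\T}{^{\rm T}}
\newcommand{\Img}{{\bf Im}}

\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}

\begin{document}
\title{A One-step Convergence Proof of Linearized ADMM\\
for Non-convex Non-smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Shen, and Gu proved a convergence theorem for a linearized alternating
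direction method of multipliers (ADMM) with a nonconvex, nonsmooth, and coupled
objective. Their proof, like later analyses of related methods, compares two
consecutive iterations and corrects the augmented Lagrangian by the previous step
length. We give a short proof that examines a single iteration. It shows that the
algorithm is a descent method for one fixed function, an exact augmented
Lagrangian of Di Pillo--Grippo type, which is bounded below on the whole space for
a reason independent of the algorithm. All the convergence results of Liu, Shen,
and Gu follow, for a larger set of parameters.
\end{abstract}

\section{Introduction}

Many models in signal processing and machine learning join a smooth loss to a
nonsmooth regularizer through a linear constraint. The alternating direction
method of multipliers (ADMM) solves them by minimizing an augmented Lagrangian in
one block of variables at a time and then updating the multiplier. Linearized
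ADMM makes the subproblems cheap by replacing smooth terms with first-order
models.

When the smooth block is minimized exactly and the penalty is large, the augmented
Lagrangian can serve as a Lyapunov function even without convexity. Linearization
leaves an error in the optimality condition of that block, and the Lyapunov
function then needs a correction. The usual correction is built from earlier
iterates. We show that the analysis is simpler if the correction is the squared
error itself.

\subsection{Main problems}

Following Liu, Shen, and Gu \cite{LSG}, we consider
\begin{equation}\label{prob}
\begin{array}{ll}
\mbox{minimize} & F(\bx,\by):=g(\bx,\by)+f(\bx)+h(\by)\\
\mbox{subject to} & \bA\bx+\bB\by={\bf 0},
\end{array}
\end{equation}
where $\bx\in\mathbb{R}^p$, $\by\in\mathbb{R}^q$, and
$f:\mathbb{R}^p\to\mathbb{R}\cup\{+\infty\}$ is not identically $+\infty$.
The augmented Lagrangian is $L_\beta(\bx,\by,\bg)=f(\bx)+S(\bx,\by,\bg)$, with
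smooth part
\[
S(\bx,\by,\bg)=g(\bx,\by)+h(\by)+\langle\bg,\bA\bx+\bB\by\rangle
+\frac{\beta}{2}\|\bA\bx+\bB\by\|^2 .
\]

\begin{asp}\label{asp}
The data of \eqref{prob} have the following properties.
\begin{enumerate}
\item The gradients of $g$ and $h$ are Lipschitz continuous with constants $L_g$
and $L_h$.
\item $F$ is bounded below on the feasible set.
\item The columns of $\bB$ are linearly independent, and
$\Img(\bA)\subset\Img(\bB)$.
\end{enumerate}
\end{asp}

This is Assumption 1 of \cite{LSG} without its coercivity condition, which we need
only for two corollaries.

\subsection{Related Works}

The analysis of nonconvex ADMM through the augmented Lagrangian was developed by
Hong, Luo, and Razaviyayn \cite{HLR}, Li and Pong \cite{LP}, and Wang, Yin, and
Zeng \cite{WYZ}. From these works and \cite{LSG} we take the descent estimates for
the primal blocks and the idea of controlling the multiplier through the smooth
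block. The comparison with a feasible point having the same $\bx$ is also used in
\cite{WYZ,LSG}.

The closest work is \cite{LSG}, whose Lyapunov sequence is
\begin{equation}\label{mk}
L_\beta(\bx^k,\by^k,\bg^k)+C_m\|\by^k-\by^{k-1}\|^2 .
\end{equation}
Lagged terms of this kind appear for other proximal or linearized variants in
Jiang et al.\ \cite{JLMZ}, Gon\c{c}alves, Melo, and Monteiro \cite{GMM},
Bo\c{t} and Nguyen \cite{BN}, and Yashtini \cite{Yas}, and they remain in use in
the recent papers \cite{MKLA,LDWW}. For problems with two nonsmooth blocks, Lin
et al.\ \cite{LYCM} track an intermediate feasibility residual under a
subtransversality condition.

Adding a squared gradient of the Lagrangian to the augmented Lagrangian is an idea
of Di Pillo and Grippo \cite{DG}. They used it to turn a smooth constrained
problem into one unconstrained minimization over variables and multipliers, and
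Bertsekas \cite{Ber82} used it to enlarge the region of convergence of Newton's
method. Our function is of their type, with the gradient taken in the smooth block
only. We are not aware of an earlier analysis of linearized ADMM based on it.

\subsection{Contribution}

Our proof is still a Lyapunov argument. It simplifies the earlier ones in three
respects.
\begin{itemize}
\item \textbf{One iteration:} The Lyapunov function depends on the current point
alone. The optimality condition of the $\by$-subproblem is invoked once, and
conditions from consecutive iterations are never subtracted.
\item \textbf{A lower bound without the algorithm:} The function is bounded below
at every point, by one quadratic upper bound and one use of Young's inequality.
No information about the trajectory is needed.
\item \textbf{No constants to balance:} Two short lemmas replace the chain of
Lemmas 3--8 of \cite{LSG} and its six auxiliary constants. The resulting parameter
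conditions are linear and weaker than the original ones.
\end{itemize}

\subsection{Outline}

Section \ref{sec:pre} fixes notation. Section \ref{sec:main} states the algorithm
and the results, Section \ref{sec:dis} comments on the method, and Section
\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Norms are Euclidean. We write $\bu=(\bx,\by,\bg)$ and $L_w=L_g+L_h$. The ordinary
Lagrangian, obtained by setting $\beta=0$, is $L_0$. Let $L_{\bA}$ be the largest
eigenvalue of $\bA\T\bA$ and $\lambda>0$ the smallest eigenvalue of $\bB\T\bB$.
Then
\begin{equation}\label{B}
\|\bB\br\|^2\ge\lambda\|\br\|^2\quad(\br\in\mathbb{R}^q),\qquad
\|\bB\T\bv\|^2\ge\lambda\|\bv\|^2\quad(\bv\in\Img(\bB)).
\end{equation}
For the second inequality, put $\bv=\bB\br$ and use
$(\bB\T\bB)^2\succeq\lambda\bB\T\bB$.

\subsection{Definition}

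\begin{defi}[Lipschitz Differentiable]
A function $s$ is $L$-Lipschitz differentiable if $\nabla s$ exists and is
Lipschitz continuous with constant $L$.
\end{defi}

Such a function satisfies the descent lemma \cite[Proposition A.24]{Ber99}
\begin{equation}\label{DL}
s(\bv')\le s(\bv)+\langle\nabla s(\bv),\bv'-\bv\rangle+\frac L2\|\bv'-\bv\|^2
\quad\mbox{for all }\bv,\bv'.
\end{equation}
This is the only cited result used in the proof of the main theorem.

\begin{defi}[Regular Subgradient \cite{RW}]
If $f(\bx)$ is finite, $\partial f(\bx)$ is the set of vectors $\bv$ such that
$f(\bx')\ge f(\bx)+\langle\bv,\bx'-\bx\rangle+o(\|\bx'-\bx\|)$ as $\bx'\to\bx$.
\end{defi}

Directly from the definition, ${\bf 0}$ is a regular subgradient at any minimizer,
and $\partial(f+s)=\partial f+\nabla s$ for differentiable $s$.

\begin{defi}[Coercive Function]
$F$ is coercive in $\by$ on the feasible set if $F(\bx^j,\by^j)\to+\infty$ along
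every feasible sequence with $\|\by^j\|\to\infty$.
\end{defi}

\section{Linearized ADMM: two-block and multi-block}\label{sec:main}

\subsection{Two-block updating rules}

Given $L_x,L_y,\beta>0$, the method of \cite{LSG} is Algorithm \ref{alg}. Up to
additive constants, its two model functions are
\begin{align*}
\bar f^k(\bx)={}&f(\bx)+\langle\nabla_{\bx}S(\bu^k),\bx-\bx^k\rangle
+\frac{L_x}{2}\|\bx-\bx^k\|^2,\\
\bar h^k(\by)={}&\langle\nabla_{\by}g(\bx^{k+1},\by^k)+\nabla h(\by^k),
\by-\by^k\rangle+\frac{L_y}{2}\|\by-\by^k\|^2\\
&+\langle\bg^k,\bB\by\rangle+\frac\beta2\|\bA\bx^{k+1}+\bB\by\|^2 .
\end{align*}
As in \cite{LSG}, the $\bx$-subproblem is understood to have a solution. Any
solution may be chosen, and $f(\bx^k)$ is then finite for $k\ge1$. We omit the
stopping test and study the infinite sequence.

\begin{algorithm}[ht]
\caption{Linearized ADMM of Liu, Shen, and Gu}\label{alg}
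\begin{algorithmic}
\STATE Choose any $\bu^0=(\bx^0,\by^0,\bg^0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE $\bx^{k+1}\in\arg\min_{\bx}\bar f^k(\bx)$
\STATE $\by^{k+1}=\arg\min_{\by}\bar h^k(\by)$
\STATE $\bg^{k+1}=\bg^k+\beta(\bA\bx^{k+1}+\bB\by^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{thm}\label{thm1}
Let Assumption \ref{asp} hold, and run Algorithm \ref{alg} with
\begin{equation}\label{par}
L_x>2L_g+\beta L_{\bA},\qquad L_y\ge L_w,\qquad \beta\lambda\ge 9L_y .
\end{equation}
Then $L_\beta(\bu^k)$ has a finite limit and
$\sum_k\|\bu^{k+1}-\bu^k\|^2<\infty$. In particular, $\|\bx^{k+1}-\bx^k\|$,
$\|\by^{k+1}-\by^k\|$, and $\|\bg^{k+1}-\bg^k\|$ tend to zero.
\end{thm}

\begin{proof}
Define
\begin{equation}\label{E}
\bd(\bu)=\nabla_{\by}g(\bx,\by)+\nabla h(\by)+\bB\T\bg,\qquad
E(\bu)=L_\beta(\bu)+\frac{\|\bd(\bu)\|^2}{2L_y},
\end{equation}
so that $\bd=\nabla_{\by}L_0$. Lemma \ref{lower} shows that $E$ is bounded below,
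and Lemma \ref{descent} shows that each iteration decreases $E$ by a multiple of
the squared step. Appendix \ref{pf-thm1} sums these decreases.
\end{proof}

\begin{rem}\label{cover}
Theorem \ref{thm1} contains Theorem 1 of \cite{LSG}. The hypotheses there include
\[
L_x\ge L_g+\beta L_{\bA}+6L_w^2+1,\qquad L_y\ge L_w+L_w^2+3,\qquad
\beta\lambda\ge3L_y^2,
\]
and these imply \eqref{par} because $6L_w^2+1>L_w\ge L_g$ and $L_y\ge3$.
\end{rem}

The other three results of \cite{LSG} also hold under \eqref{par}.

\begin{cor}\label{cor1}
In the setting of Theorem \ref{thm1}, suppose that $g$ does not depend on $\by$
and that $F$ is coercive in $\by$ on the feasible set. Then $\{\bg^k\}$ is bounded.
\end{cor}
\begin{proof}
See Appendix \ref{pf-cor1}.
\end{proof}

\begin{thm}\label{thm2}
In the setting of Theorem \ref{thm1},
\[
\nabla_{\bg}L_\beta(\bu^k)=\bA\bx^k+\bB\by^k\to{\bf 0},\qquad
\nabla_{\by}L_\beta(\bu^k)\to{\bf 0},
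\]
and there are $\bv^k\in\partial_{\bx}L_\beta(\bu^k)$, $k\ge1$, with
$\bv^k\to{\bf 0}$.
\end{thm}
\begin{proof}
See Appendix \ref{pf-thm2}.
\end{proof}

Thus the iterates satisfy the constraint and the first-order conditions
asymptotically, whether or not they are bounded.

\begin{cor}\label{cor2}
Under the hypotheses of Corollary \ref{cor1}, the values $F(\bx^k,\by^k)$ converge.
\end{cor}
\begin{proof}
See Appendix \ref{pf-cor2}.
\end{proof}

\subsection{Multi-block parallel linearized ADMM}

If $\bx=(\bx_1,\ldots,\bx_K)$ and $f(\bx)=\sum_i f_i(\bx_i)$, then $\bar f^k$ is a
sum of $K$ functions of one block each. Minimizing them in parallel is Algorithm 2
of \cite{LSG}. Its iterates are those of Algorithm \ref{alg}, so all four results
apply to it.

\section{Discussion}\label{sec:dis}

\subsection{Correction term}

The step length in \eqref{mk} says nothing by itself about the multiplier. The
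proof in \cite{LSG} must therefore return to the preceding $\by$-subproblem twice,
in Lemma 7 for the dual ascent and in Lemma 8 for the lower bound, and must choose
$C_m$ to suit both. What matters in each place is the size of $\bd(\bu^k)$, which
$E$ records directly. An exact $\by$-minimization would give
$\bd(\bu^k)={\bf 0}$, and $E$ would reduce to $L_\beta$ along the iterates.

The function $E$ also has a meaning of its own. Equality holds in Lemma
\ref{lower} when $\by=\bz(\bx)$ and $\bg$ solves $\bd(\bu)={\bf 0}$, which is
possible because $\bB\T$ is onto. Hence
$\min_{\by,\bg}E(\bx,\by,\bg)=F(\bx,\bz(\bx))$. Algorithm \ref{alg} is thus a
descent method for an exact unconstrained reformulation of \eqref{prob}.

\subsection{Penalty parameter}

For $L_w>0$, condition \eqref{par} allows $\beta\lambda=9L_w$, whereas \cite{LSG}
requires $\beta\lambda\ge3(L_w^2+L_w+3)^2$. Thresholds linear in the Lipschitz
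constant are known for other ADMM variants, for example in \cite{GMM}. We have not
optimized the factor $9$.

\section{Conclusion}\label{sec:con}

The convergence theorem of Liu, Shen, and Gu follows from two properties of the
function $E$: it dominates a feasible objective value at every point, and it
decreases in every iteration. Neither property refers to earlier iterates.

\section{Appendix}

Assumption \ref{asp} and condition \eqref{par} are in force throughout, and $\bd$
and $E$ are given by \eqref{E}. Note that $\bd$ is $L_g$-Lipschitz in $\bx$ and,
since $L_y\ge L_w$, is $L_y$-Lipschitz in $\by$. Let $\bz(\bx)$ be the unique
solution $\bz$ of $\bA\bx+\bB\bz={\bf 0}$.

\begin{lemma}\label{lower}
For every $\bu=(\bx,\by,\bg)$ we have $E(\bu)\ge F(\bx,\bz(\bx))$. In particular,
$E$ is bounded below.
\end{lemma}

\begin{proof}
We may assume $f(\bx)<\infty$. Put $\bz=\bz(\bx)$. By \eqref{DL} for
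$L_0(\bx,\cdot,\bg)$ and Young's inequality,
\begin{align*}
F(\bx,\bz)=L_0(\bx,\bz,\bg)
&\le L_0(\bu)+\langle\bd(\bu),\bz-\by\rangle+\frac{L_y}{2}\|\bz-\by\|^2\\
&\le L_0(\bu)+\frac{\|\bd(\bu)\|^2}{2L_y}+L_y\|\bz-\by\|^2 .
\end{align*}
By \eqref{B} and \eqref{par}, the last term is at most
$\frac\beta2\|\bB(\by-\bz)\|^2=\frac\beta2\|\bA\bx+\bB\by\|^2$.
\end{proof}

\begin{lemma}\label{descent}
Let one iteration take $\bu$, with $f(\bx)<\infty$, to
$\bu^+=\bu+(\Delta\bx,\Delta\by,\Delta\bg)$, and put
$\delta=L_x-2L_g-\beta L_{\bA}>0$. Then $\|\bd(\bu^+)\|\le2L_y\|\Delta\by\|$ and
\begin{equation}\label{dec}
E(\bu^+)\le E(\bu)-\frac\delta2\|\Delta\bx\|^2-\frac{5L_y}{2}\|\Delta\by\|^2
-\frac1{2\beta}\|\Delta\bg\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bar f$ and $\bar h$ for the two models. The function $S$ is
$(L_g+\beta L_{\bA})$-Lipschitz differentiable in $\bx$, and $g+h$ is
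$L_y$-Lipschitz differentiable in $\by$. So \eqref{DL} and the $\bg$-update give
\begin{align*}
L_\beta(\bx^+,\by,\bg)-L_\beta(\bu)
&\le\bar f(\bx^+)-\bar f(\bx)-\tfrac{\delta+L_g}{2}\|\Delta\bx\|^2,\\
L_\beta(\bx^+,\by^+,\bg)-L_\beta(\bx^+,\by,\bg)&\le\bar h(\by^+)-\bar h(\by),\\
L_\beta(\bu^+)-L_\beta(\bx^+,\by^+,\bg)&=\tfrac1\beta\|\Delta\bg\|^2 .
\end{align*}
Here $\bx^+$ minimizes $\bar f$, and $\by^+$ minimizes the quadratic $\bar h$,
whose Hessian is $L_y{\bf I}+\beta\bB\T\bB\succeq10L_y{\bf I}$. Therefore
\begin{equation}\label{one}
L_\beta(\bu^+)-L_\beta(\bu)\le-\frac{\delta+L_g}{2}\|\Delta\bx\|^2
-5L_y\|\Delta\by\|^2+\frac1\beta\|\Delta\bg\|^2 .
\end{equation}

By the $\bg$-update, the condition $\nabla\bar h(\by^+)={\bf 0}$ reads
\begin{equation}\label{key}
-L_y\Delta\by=\bd(\bx^+,\by,\bg^+)=\bd(\bx^+,\by,\bg)+\bB\T\Delta\bg .
\end{equation}
As $\bd$ is Lipschitz in $\by$ and in $\bx$, the two expressions in \eqref{key}
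yield, respectively,
\[
\|\bd(\bu^+)\|\le2L_y\|\Delta\by\|,\qquad
\|\bB\T\Delta\bg\|\le\|\bd(\bu)\|+L_g\|\Delta\bx\|+L_y\|\Delta\by\| .
\]
Since $\Delta\bg=\beta(\bA\bx^++\bB\by^+)\in\Img(\bB)$, we may apply \eqref{B}.
With $\beta\lambda\ge9L_y$, the inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$, and
$L_g\le L_y$, we obtain
\begin{equation}\label{two}
\frac{3}{2\beta}\|\Delta\bg\|^2\le\frac{\|\bB\T\Delta\bg\|^2}{6L_y}
\le\frac{\|\bd(\bu)\|^2}{2L_y}+\frac{L_g}{2}\|\Delta\bx\|^2
+\frac{L_y}{2}\|\Delta\by\|^2 .
\end{equation}
The sum of \eqref{one}, \eqref{two}, and
$\|\bd(\bu^+)\|^2/(2L_y)\le2L_y\|\Delta\by\|^2$ is \eqref{dec}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf-thm1}

By the two lemmas, $\{E(\bu^k)\}_{k\ge1}$ is finite, nonincreasing, and bounded
below, so it converges. Summing \eqref{dec} gives
$\sum_k\|\bu^{k+1}-\bu^k\|^2<\infty$. Then
$\|\bd(\bu^{k+1})\|\le2L_y\|\by^{k+1}-\by^k\|\to0$, so $L_\beta(\bu^k)$ has the
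same limit as $E(\bu^k)$. \qed

\subsection{Proof of Corollary \ref{cor1}}\label{pf-cor1}

Put $\bz^k=\bz(\bx^k)$. For $k\ge1$ the lemmas give $F(\bx^k,\bz^k)\le E(\bu^1)$,
so $\{\bz^k\}$ is bounded by coercivity. Since
$\bB(\by^k-\bz^k)=(\bg^k-\bg^{k-1})/\beta\to{\bf 0}$, the sequence $\{\by^k\}$ is
bounded by \eqref{B}. As $\bd(\bu^k)\to{\bf 0}$, the vectors
$\bB\T\bg^k=\bd(\bu^k)-\nabla h(\by^k)$ are bounded too. Finally
$\bg^k-\bg^0\in\Img(\bB)$, so \eqref{B} bounds $\{\bg^k\}$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pf-thm2}

By Theorem \ref{thm1} and its proof,
\[
\bA\bx^k+\bB\by^k=\frac{\bg^k-\bg^{k-1}}{\beta}\to{\bf 0},\qquad
\nabla_{\by}L_\beta(\bu^k)=\bd(\bu^k)+\bB\T(\bg^k-\bg^{k-1})\to{\bf 0}.
\]
Since $\bx^{k+1}$ minimizes $\bar f^k$, we have
$-\nabla_{\bx}S(\bu^k)-L_x(\bx^{k+1}-\bx^k)\in\partial f(\bx^{k+1})$. Hence
\[
\bv^{k+1}:=\nabla_{\bx}S(\bu^{k+1})-\nabla_{\bx}S(\bu^k)-L_x(\bx^{k+1}-\bx^k)
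\in\partial_{\bx}L_\beta(\bu^{k+1}).
\]
The map $\nabla_{\bx}S$ is the sum of $\nabla_{\bx}g$ and a linear map, so it is
Lipschitz continuous in $\bu$. Thus $\bv^{k+1}\to{\bf 0}$. \qed

\subsection{Proof of Corollary \ref{cor2}}\label{pf-cor2}

The multipliers are bounded and $\bA\bx^k+\bB\by^k\to{\bf 0}$. Hence
$L_\beta(\bu^k)-F(\bx^k,\by^k)\to0$, and the claim follows from Theorem
\ref{thm1}. \qed

\end{document}
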